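# SHARP CONFIDENCE LIMITS FOR THE AVERAGE TREATMENT EFFECT BEYOND SQUARE-ROOT SPARSITY IN GAUSSIAN MULTIPLE-INDEX MODELS

Claude

*Autonomous unpublished manuscript*

Sparse multiple-index models give root-$n$ inference on a treatment effect when very few covariates matter. We determine what can be inferred when the sparsity is too weak for this. The outcome is binary. The propensity score and the outcome regressions are bounded away from 0 and 1, and depend on $r$ linear combinations of $s$ out of $p$ covariates. Their links are unknown and have $m$ derivatives, subject to a slowly growing bound. We construct, by exhaustive search, confidence limits that are uniformly valid over sub-Gaussian covariate distributions. They are asymptotically optimal, with exact constants, at fixed-link Gaussian laws that use $o(s)$ covariates and $r_0<r$ indices.

Let $\nu=s\log(ep/s)/n$. If $\nu\to0$, but not so fast that link estimation dominates, the optimal upper limit is the efficient Wald limit plus
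$$c_1\nu+c_2(r-r_0)\frac{s\log(1/\nu)}{2mn},$$
with explicit $c_1$ and $c_2$. The second term persists when $p=s$. If $\nu$ has a positive limit and $p/s\to\infty$, the optimal limit converges to the sharp sensitivity bound for an unmeasured confounder carrying $\nu$ nats of conditional information about treatment and outcome, although every confounder has been measured.

*MSC 2020 subject classifications:* Primary 62G15; secondary 62D20, 62G20, 62B10.

*Keywords and phrases:* Average treatment effect, Dimension reduction, Honest confidence limit, Multiple-index model, Semiparametric efficiency, Sensitivity analysis.

## 1. Introduction.

Observational studies record many baseline covariates in the hope of including all confounders, so that treatment assignment is ignorable (Rosenbaum and Rubin, 1983). The confounders must then be found. Belloni et al. (2014) and Farrell (2015) did this with sparse parametric models for the propensity score (PS) and the outcome regression (OR). Ma et al. (2019) replaced the parametric forms by sparse sufficient dimension reduction, in which each function depends on a few sparse linear indices through an unknown link. Working with normal covariates and a coverage condition, they proposed a doubly robust estimator of the average treatment effect (ATE) with the efficient variance of Hahn (1998). Their bound on its remainder is negligible when $s\log(p\vee n)=o(n^{1/4})$. This leaves open how much is gained by measuring all confounders when the sample is too small to locate them accurately.

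Existing answers are mostly rates. Cross-fitting gives efficient inference when the nuisance errors are $o(n^{-1/4})$ (Chernozhukov et al., 2018). For linear regression with $s$ polynomially smaller than $p^{1/2}$, Cai and Guo (2017) showed that honest intervals have length of order $n^{-1/2}+s\log(p)/n$, even at much sparser parameter values. Gu et al. (2026) and Gu (2026) obtained optimal rates for general nuisance classes, in which the squared estimation error of the class plays the same role. Exactly or nearly optimal intervals are known for convex parameter spaces (Donoho, 1994; Armstrong and Kolesár, 2018; Armstrong et al., 2020), but sparse index models are not convex. A separate literature bounds causal effects under an *unmeasured* confounder whose information or entropy is limited by assumption (Geiger et al., 2014; Jiang et al., 2023; see also Kocaoglu et al., 2020).

In this article, we find the asymptotically optimal confidence limit itself, for binary outcomes and smooth links under strict overlap. One procedure is valid for all sub-Gaussian designs, with no linearity or coverage condition. We prove its optimality at Gaussian laws that have a fixed link, use $o(s)$ covariates and leave at least one index unused. There are two regimes.

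When $s\log(ep/s)=o(n)$, and the error of link estimation is of smaller order, Hahn's bound acquires an exact shift with two terms. One comes from strong confounding of a small subpopulation, hidden by the choice of variables. The other comes from weak, rapidly oscillating confounding, hidden by the choice of direction. Their constants can differ, so the entropy of the model alone does not determine the answer. The second term has no analogue in linear models. Because of it, for $2m>r$, efficient inference requires $s\log(p\vee n)=o(n^{1/2})$ even when $p=s$.

When $s\log(ep/s)/n\to\nu>0$ and $p/s\to\infty$, the optimal limit is the sharp bound of a sensitivity analysis with information budget $\nu$. The sensitivity parameter, which is usually a matter of judgment, is here fixed by $n$, $p$ and $s$. To our knowledge, neither characterization has been obtained before.

Several of our tools are borrowed. We maximize over a confidence set for the nuisance functions, as in Berger and Boos (1994), and build that set by the typicality argument of Shannon (1948). The lower bounds are soft-covering results in the sense of Wyner (1975) and Han and Verdú (1993). They use the block prior of Joseph and Barron (2012) and a truncated second moment, as in Reeves et al. (2019). Hiding a direction through small Hermite coefficients or a periodic link follows Diakonikolas et al. (2017) and Song et al. (2021).

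Section 2 specifies the model. Section 3 introduces the constants and the sensitivity bound. Section 4 constructs the confidence limits, and Section 5 states their properties. Section 6 discusses limitations. All proofs are in the Appendix.

## 2. Sparse sufficient dimension reduction.

We write $|\cdot|$ for the Euclidean norm or the cardinality of a set, and $\|\cdot\|$ for the $L^2$ norm under the law in question. Let $\log_+x=\max(\log x,0)$. The standard normal distribution function is $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$. The relation $a\asymp b$ means that $a/b$ is bounded away from zero and infinity.

We observe $n$ independent copies of $(X,W)$, where $X\in\mathbb R^p$ and $W=(D,Y)\in\{0,1\}^2$ consists of the treatment and the outcome. The PS is $\pi(x)=P(D=1\mid X=x)$, and the ORs are $\mu_d(x)=E(Y\mid D=d,X=x)$. Put $\theta_P=(\pi,\mu_0,\mu_1)$. Treatment assignment is ignorable given $X$, so the ATE is
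$$\tau(P)=E\{\mu_1(X)-\mu_0(X)\}.$$

Fix integers $r,m\ge1$ and constants $C_X>0$ and $\eta\in(0,1/2)$, and let $\Theta=[\eta,1-\eta]^3$. The model $\mathcal P_n$ consists of all laws that satisfy the following assumptions.

**(A1)** $E\exp\{(v^\top X)^2/C_X^2\}\le2$ for every unit vector $v$.

**(A2)** $\theta_P(x)=g(\mathbf B^\top x)$. The $p\times r$ matrix $\mathbf B$ has at most $s$ nonzero rows, and its columns have norm at most one. The link $g:\mathbb R^r\to\Theta$ has continuous partial derivatives of orders $1,\dots,m$, all bounded by $L_n$.

Here $r$ and $s$ count the indices and covariates used by the three functions together. Separate models for the three functions are covered by concatenating their index matrices. Both $p$ and $s\le p$ depend on $n$. Define
$$\nu_n=\frac{s\log(ep/s)}n,\qquad \ell_n=\log(ep/s)+\log_+(1/\nu_n),\qquad \kappa_n=\frac{s\ell_n}n .$$
We use two growth conditions.

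**(C1)** $s\to\infty$, $\ell_n\to\infty$, $\nu_n=O(1)$, and $\kappa_n\ge n^{-\gamma}$ for some $\gamma<2m/(2m+r)$.

**(C2)** $L_n/\{1+\log_+(1/\nu_n)\}^m\to\infty$ and $\log L_n=o(\ell_n\wedge\log n)$.

The last part of (C1) makes $\kappa_n$ larger than the squared error of $r$-dimensional smoothing. Under the smoothness requirement $2m>r$ of Ma et al. (2019), it admits values of $\kappa_n$ on both sides of $n^{-1/2}$. Condition (C2) holds, for example, with $L_n=(\ell_n\wedge\log n)^{m+1}$.

A sequence of statistics $U_n$ is an *honest upper limit* of level $1-\alpha$, where $0<\alpha<1$, if
$$\liminf_{n\to\infty}\ \inf_{P\in\mathcal P_n}P\{\tau(P)\le U_n\}\ge1-\alpha .$$
Replacing $Y$ by $1-Y$ preserves the model and changes the sign of $\tau$. All results below therefore have counterparts for lower limits.

## 3. Doubly robust score, remainder, and sensitivity bound.

For $\theta=(\pi,\mu_0,\mu_1)\in\Theta$, let $q_\theta\in\mathbb R^4$ be the corresponding probability vector of $W$. The set $\mathcal Q=\{q_\theta:\theta\in\Theta\}$ is defined by linear inequalities, so it is convex. The map $\theta\mapsto q_\theta$ is smooth with a smooth inverse. Define
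$$\varphi(\bar\theta,W)=\bar\mu_1-\bar\mu_0+\frac{D(Y-\bar\mu_1)}{\bar\pi}-\frac{(1-D)(Y-\bar\mu_0)}{1-\bar\pi},$$
$$R(\theta,\bar\theta)=-(\pi-\bar\pi)\Big\{\frac{\mu_1-\bar\mu_1}{\bar\pi}+\frac{\mu_0-\bar\mu_0}{1-\bar\pi}\Big\},\qquad K(\theta,\bar\theta)=\sum_wq_\theta(w)\log\frac{q_\theta(w)}{q_{\bar\theta}(w)} .$$
These are the doubly robust score, its remainder, and the Kullback–Leibler divergence. We also apply $R$ and $K$ to the corresponding elements of $\mathcal Q$. For every $\Theta$-valued function $\bar\theta$, direct calculation gives
$$\tau(P)=E\varphi\{\bar\theta(X),W\}+ER\{\theta_P(X),\bar\theta(X)\}.\tag{1}$$

Fix a sequence $1\le s_0=o(s)$. We compare honest limits at reference laws $P_0=P_{0,n}$ of the following form.

**(R)** $X\sim N(0,\Sigma)$, and the eigenvalues of $\Sigma$ lie in $[\lambda,C_X^2/4]$ for a fixed $\lambda>0$. Moreover, $\theta_0(X):=\theta_{P_0}(X)=g_0(Z)$, where $Z=\mathbf B_0^\top X\sim N(0,I_{r_0})$, $0\le r_0<r$, and $\mathbf B_0$ has at most $s_0$ nonzero rows. The link $g_0$ is fixed and has bounded continuous derivatives up to order $m$. Its range lies in a compact subset of the interior of $\Theta$, and it is not invariant under all translations along any one direction.

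The last requirement only says that $r_0$ is the true structural dimension. After rescaling the indices, $P_0\in\mathcal P_n$ for large $n$. Write $\tau^0=\tau(P_0)$ and $q_0(z)=q_{g_0(z)}$. Let $\sigma^2$ be the variance of $\varphi\{\theta_0(X),W\}$, which is Hahn's bound.

Two constants measure how much bias one unit of information can produce:
$$c_1=\sup_z\sup_{\theta\in\Theta,\ \theta\ne g_0(z)}\frac{R\{\theta,g_0(z)\}}{K\{\theta,g_0(z)\}},$$
$$c_2=\sup_{(\pi,\mu_0,\mu_1)\in g_0(\mathbb R^{r_0})}\Big[\pi(1-\pi)\Big\{\frac{\mu_1(1-\mu_1)}{\pi^3}+\frac{\mu_0(1-\mu_0)}{(1-\pi)^3}\Big\}\Big]^{1/2}.$$
For an increment $(x,y_0,y_1)$ from $(\pi,\mu_0,\mu_1)$, the quadratic term of $K$ is
$$\frac{x^2}{2\pi(1-\pi)}+\frac{(1-\pi)y_0^2}{2\mu_0(1-\mu_0)}+\frac{\pi y_1^2}{2\mu_1(1-\mu_1)} .$$
By the Cauchy–Schwarz inequality, $c_2$ is the supremum of $R/K$ over infinitesimal increments. Hence $0<c_2\le c_1<\infty$. The constants can differ. If $g_0\equiv(1/2,1/2,1/2)$ and $\eta\le1/8$, then $c_2=1$, whereas $\theta=(3/4,1/8,1/3)$ shows that $c_1>1.07$.

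Finally, imagine that only $(Z,W)$ is observed and that ignorability holds given $(Z,V)$ for an unmeasured $V$. The sharp sensitivity bound with budget $\nu$ is
$$\tau^+(\nu)=\sup E\{\mu_1(Z,V)-\mu_0(Z,V)\}.\tag{2}$$
The supremum is over all laws of $(Z,V,W)$ under which $(Z,W)$ has its $P_0$ law, the PS and ORs given $(Z,V)$ lie in $\Theta$, and the conditional mutual information satisfies $I(V;W\mid Z)\le\nu$.

## 4. Construction of the confidence limits.

Set
$$\delta=\max\{1/\ell_n,\ 1/\log n,\ (s_0/s)^{1/6}\},\qquad \varepsilon_n=\delta\kappa_n^{1/2},\qquad A_n=C_X\{r\log(2r/\varepsilon_n^2)\}^{1/2}.$$
Then $\delta\to0$. We first form a finite family $\mathcal F$ of candidates $f(x)=g(\mathbf B^\top x)$. The support of $\mathbf B$ ranges over all sets of size $s$. Each column ranges over a minimal $(\varepsilon_n/L_n)$-net of the unit ball on that support. The link ranges over a minimal $\varepsilon_n$-net of the links in (A2), chosen among those links, for the supremum norm on the ball of radius $A_n$. Define $\mathcal F_0$ in the same way with supports of size $s_0$.

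Let $\mathbf e_W\in\mathbb R^4$ be the indicator vector of $W$. On the first $n_1=\lceil\delta n\rceil$ observations, compute a pilot $\hat\theta$ that minimizes $\sum_i|\mathbf e_{W_i}-q_{f(X_i)}|^2$ over $\mathcal F_0$. Let $\mathbb P_n$ denote the average over the other $n_2=n-n_1$ observations. On these, let $\hat\tau$ and $\hat\sigma^2$ be the sample mean and variance of $\varphi\{\hat\theta(X),W\}$.

We next test each candidate against the pilot. Large departures from the pilot are tested separately, by means of the weights
$$\chi_0=1,\qquad \chi_j(\theta,\bar\theta)=\min\{1,(j|\theta-\bar\theta|-1)_+\},\quad j\ge1 .$$
Suppressing the argument $X$, put
$$\psi_{jf}=\chi_j(f,\hat\theta)\log\frac{q_f(W)}{q_{\hat\theta}(W)},\qquad \hat K_j(f)=\mathbb P_n\{\chi_j(f,\hat\theta)K(f,\hat\theta)\},$$
$$\hat R(f)=\mathbb P_nR(f,\hat\theta),\qquad d(f)=\delta^{1/2}\{\hat K_0(f)+\kappa_n\}.$$
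Partition $\Theta$ into $O(\delta^{-3})$ cells $\mathcal C$ of diameter at most $\delta$. A candidate $f\in\mathcal F$ is *retained* if
$$\mathbb P_n\psi_{jf}\ge\hat K_j(f)-d(f)\quad\text{for all integers }0\le j\le1/\delta,\tag{3}$$
$$\sum_{\mathcal C}\big|\mathbb P_n\{1(\hat\theta\in\mathcal C)(\mathbf e_W-q_f)\}\big|\le\delta^{1/2}.\tag{4}$$
Condition (3) asks that $f$ outperform the pilot by nearly as much as it would if it were true. Condition (4) is a calibration check. The upper limit is
$$\hat U_n=\hat\tau+z_\alpha\hat\sigma/\sqrt{n_2}+\max_{f\text{ retained}}\{\hat R(f)+d(f)\},\tag{5}$$
with $\hat U_n=1$ if no candidate is retained. The construction does not use $r_0$, $g_0$, $\mathbf B_0$ or $\Sigma$.

## 5. Inference for the average treatment effect.

Validity does not depend on the quality of the pilot.

**Theorem 1.** *Under Conditions (C1) and (C2), $\hat U_n$ is an honest upper limit of level $1-\alpha$ over the model (A1)–(A2).*

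For $\nu_n\to0$, define
$$\beta_n=c_1\,\frac{s\log(ep/s)}n+c_2\,(r-r_0)\,\frac{s\log(1/\nu_n)}{2mn},\tag{6}$$
and note that $\beta_n\asymp\kappa_n$.

**Theorem 2.** *Suppose that (C1), (C2) and (R) hold and $\nu_n\to0$.*

*(i) Under $P_0$, there are variables $G_n$ converging in law to $N(0,1)$ such that*
$$\hat U_n\le\tau^0+\beta_n+\sigma n^{-1/2}(G_n+z_\alpha)+o_p(\kappa_n+n^{-1/2}).$$

*(ii) Every honest upper limit $U_n$ of level $1-\alpha$ satisfies, for all $\epsilon>0$ and $t\ge0$,*
$$\limsup_{n\to\infty}P_0\{U_n\le\tau^0+(1-\epsilon)\beta_n+t\sigma n^{-1/2}\}\le\Phi(t-z_\alpha).$$

**Remark 1.** With $\beta_n$ deleted, part (ii) is the classical efficiency bound for confidence limits. When $\kappa_n\asymp n^{-1/2}$, the theorem identifies both the optimal shift and the optimal variance. When $\kappa_n\gg n^{-1/2}$, the optimal distance from the limit to the truth is $\{1+o(1)\}\beta_n$.

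**Remark 2.** If $p=s$, there are no variables to select, and yet
$$\beta_n\sim c_2(r-r_0)\frac{p\log(n/p)}{2mn}.$$
In a linear model with $p=o(n)$, least squares would give root-$n$ intervals. The difference is due to the unknown link. Formula (6) also gives the exact price of each further index allowed in the model.

**Corollary 1.** *Suppose that (C1), (C2) and (R) hold, $\nu_n\to0$ and $2m>r$. An honest limit with $U_n-\tau^0=O_p(n^{-1/2})$ under $P_0$ exists if and only if $s\log(p\vee n)=O(n^{1/2})$. An honest limit with $n^{1/2}(U_n-\tau^0)/\sigma\to N(z_\alpha,1)$ in law exists if and only if $s\log(p\vee n)=o(n^{1/2})$.*

We turn to the regime in which $s\log(ep/s)$ is proportional to $n$. Condition (C1) then requires $p/s\to\infty$.

**Theorem 3.** *Suppose that (C1), (C2) and (R) hold and $\nu_n\to\nu\in(0,\infty)$.*

*(i) Under $P_0$, $\hat U_n\to\tau^+(\nu)$ in probability.*

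*(ii) Every honest upper limit $U_n$ of level $1-\alpha$ satisfies $\limsup_nP_0\{U_n\le\tau^+(\nu)-\epsilon\}\le\alpha$ for all $\epsilon>0$.*

**Remark 3.** At $P_0$, an analyst who has measured all confounders can therefore bound the ATE exactly as well as one who observes only $Z$ and knows that the omitted confounder carries at most $\nu$ nats.

**Remark 4.** Theorem 1 extends to outcomes in $[0,1]$ whose conditional means satisfy (A2). Replacing $Y$ by a Bernoulli draw with mean $Y$ changes neither $\theta_P$ nor $\tau(P)$. We claim optimality only for binary outcomes.

## 6. Discussion.

We have given exact asymptotic limits to inference on the ATE under sparse sufficient dimension reduction, from the efficient regime to the one in which the effect can only be bounded. The procedure is a theoretical benchmark. It searches exponentially many candidates, and its tolerance $\delta$ vanishes slowly. The lower bounds apply to all procedures, whatever their computational cost.

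Optimality is proved only at the laws in (R). We do not determine the best limit when $r_0=r$, when the truth uses a fixed fraction of the $s$ permitted covariates, or when the design is not normal. We also do not know the best limit attainable in polynomial time.

## Appendix.

We drop the subscript $n$ from $\kappa_n$, $\ell_n$ and $L_n$. Positive constants $c$ and $C$ do not depend on $n$ or on $P\in\mathcal P_n$. On $\Theta$,
$$K(\theta,\bar\theta)\asymp|\theta-\bar\theta|^2,\qquad|R(\theta,\bar\theta)|\le C|\theta-\bar\theta|^2,\qquad\Big|\log\frac{q_\theta(w)}{q_{\bar\theta}(w)}\Big|\le C|\theta-\bar\theta|.\tag{A.1}$$
For $F\in\{K,R,\chi_jK\}$, the local Lipschitz constant of $F$ at $(\theta,\bar\theta)$ is at most $C|\theta-\bar\theta|$. Therefore
$$|F(\theta,\bar\theta)-F(\theta',\bar\theta')|\le C(|\theta-\theta'|+|\bar\theta-\bar\theta'|)(|\theta-\bar\theta|+|\theta'-\bar\theta'|).\tag{A.2}$$

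We use the Kolmogorov–Tikhomirov bound (van der Vaart and Wellner, 1996, Theorem 2.7.1). Consider functions on a ball of radius $A\ge1$ in $\mathbb R^r$ that are bounded by $CL$, together with their derivatives up to order $m$. Their $\varepsilon$-entropy in the supremum norm is at most $CA^r(L/\varepsilon)^{r/m}$. If $\varepsilon\ge c\varepsilon_n$ and $A\le C(\log n)^{1/2}$, then (C1) and (C2) give
$$CA^r(L/\varepsilon)^{r/m}\le n^{o(1)}\kappa^{-r/(2m)}\le n^{1-c}\kappa .\tag{A.3}$$

There are at most $e^{n\nu_n}$ supports, and each column net has at most $(3L/\varepsilon_n)^s$ points. Since $\log(L/\delta)=o(\ell)$ and $\kappa\ge\nu_n$,
$$\log|\mathcal F|\le n\nu_n+(rs/2)\log_+(1/\nu_n)+o(n\kappa)\le Cn\kappa.\tag{A.4}$$
Similarly, $\log|\mathcal F_0|\le s_0\log(s/s_0)+Cs_0\ell+n^{1-c}\kappa\le C\delta^3n\kappa$.

By (A1), $P(|\mathbf B^\top X|>A_n)\le\varepsilon_n^2$ and $\|v^\top X\|\le C|v|$. Hence every $\theta_P$ is within $C\varepsilon_n$ of $\mathcal F$ in $L^2(P)$, and $\theta_0$ is within $C\varepsilon_n$ of $\mathcal F_0$.

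### A.1. Proof of Theorem 1.

Fix $P$ and choose $f\in\mathcal F$ with $\|f-\theta_P\|\le C\delta\kappa^{1/2}$. Condition on the pilot, and let $k=EK(f,\hat\theta)\asymp\|f-\hat\theta\|^2$. Consider the statistics
$$\mathbb P_n\psi_{jf}-\hat K_j(f)\ \ (0\le j\le1/\delta),\qquad\hat K_0(f)-k,\qquad\hat R(f)-ER(\theta_P,\hat\theta).$$
The first has mean $E[\chi_j\sum_w\{q_{\theta_P}(w)-q_f(w)\}\log\{q_f(w)/q_{\hat\theta}(w)\}]$. By (A.1), (A.2) and the Cauchy–Schwarz inequality, all the means are $O\{\delta(k+\kappa)\}$ and all the variances are $O(k/n)$.

By Chebyshev's inequality, these statistics are all bounded in absolute value by $C\delta(k+\kappa)$, except with probability $C/(\delta^3n\kappa)\to0$. On that event, $d(f)\ge\delta^{1/2}(k+\kappa)/2$ for large $n$. Thus (3) holds, and $\hat R(f)+d(f)\ge ER(\theta_P,\hat\theta)$.

The left side of (4) has expectation at most $C\|f-\theta_P\|+C(\delta^3n)^{-1/2}=O(\delta)$. So $f$ is retained with probability tending to one, uniformly in $P$. By (1), with probability tending to one,
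$$\hat U_n-\tau(P)\ge\hat\tau-E\varphi(\hat\theta,W)+z_\alpha\hat\sigma/\sqrt{n_2}.$$
The score is bounded, and its conditional variance given $(X,D)$ is at least $\eta(1-\eta)$. The Berry–Esseen theorem and the uniform consistency of $\hat\sigma$ complete the proof. ∎

### A.2. Proof of Theorem 2(i).

We work under $P_0$. The excess squared loss of a candidate $f$ over $\theta_0$ is bounded. It has mean $\|q_f-q_{\theta_0}\|^2$ and variance at most $C$ times its mean. Bernstein's inequality and a union bound give
$$\|\hat\theta-\theta_0\|^2=O_p\{\varepsilon_n^2+(1+\log|\mathcal F_0|)/n_1\}=O_p(\delta^2\kappa).$$
We may therefore condition on a pilot with $\|\hat\theta-\theta_0\|^2\le\delta\kappa$. All bounds below are uniform over such pilots. Mean and variance calculations using (1) and (A.1) show that $\hat\sigma\to\sigma$ in probability and
$$\begin{gathered}\mathbb P_n|\hat\theta-\theta_0|^2=o_p(\kappa),\qquad\mathbb P_n\log(q_{\theta_0}/q_{\hat\theta})=o_p(\kappa),\\ \hat\tau=\tau^0+\sigma n^{-1/2}G_n+o_p(\kappa+n^{-1/2}),\end{gathered}\tag{A.5}$$
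where $G_n=\sqrt{n_2}\,\mathbb P_n\{\varphi(\theta_0,W)-\tau^0\}/\sigma$. Neither (A.5) nor the next lemma requires $\nu_n\to0$.

**Lemma 1.** *Uniformly over retained $f$, $\hat K_0(f)\le n^{-1}\log|\mathcal F|+o_p(\kappa)$ and $d(f)=o_p(\kappa)$. For some constant $C_0$, with probability tending to one, all retained candidates belong to $\mathcal F_1=\{f\in\mathcal F:\|f-\theta_0\|^2\le C_0\kappa\}$.*

*Proof.* Likelihood ratios have mean one. Markov's inequality and a union bound therefore give
$$\max_f\mathbb P_n\log(q_f/q_{\theta_0})\le\{\log|\mathcal F|+O_p(1)\}/n_2 .$$
Combine this with (A.4), (A.5) and (3) for $j=0$ to obtain the first assertion.

The summands of $\hat K_0(f)$ are bounded and nonnegative. If their mean is $k$, then $P\{\hat K_0(f)\le k/2\}\le e^{-cnk}$. Take $C'$ large. By (A.4), with probability tending to one, every $f$ with $k>C'\kappa$ has $\hat K_0(f)>C'\kappa/2$, and so is not retained. Now use (A.1). ∎

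**Lemma 2.** *Let $\Psi$ be a uniformly bounded family of functions of $(X,W)$, with $\log|\Psi|\le Cn\kappa$ and $\max_\Psi Ee^{\psi}\le1+o(\kappa)$. Let $H=O(n\kappa)$. Suppose that, for every fixed $\epsilon>0$, $\Psi$ can be split into $\exp\{H+o(n\kappa)\}$ cells within which*
$$|E(\psi-\psi')|+E(\psi-\psi')^2\le\epsilon\kappa .$$
*Then $\max_\Psi\mathbb P_n\psi\le H/n+o_p(\kappa)$.*

*Proof.* Fix $\zeta>0$. For fixed $t$ and for $\psi,\psi'$ in one cell, Taylor's theorem gives $Ee^{t(\psi-\psi')}\le1+C_t\epsilon\kappa$. Choose $t$ with $t\zeta>C+2$, and then $\epsilon\le1/C_t$. Choose a representative $\psi'$ of each cell. Then
$$P\{\mathbb P_n(\psi-\psi')>\zeta\kappa\}\le e^{-(C+1)n_2\kappa},$$
and the sum of these probabilities over $\psi\in\Psi$ tends to zero. By Markov's inequality, all representatives satisfy $\mathbb P_n\psi'\le H/n+\zeta\kappa$ with probability tending to one. ∎

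The next lemma shows that only the unused indices contribute to the second term of (6), and only down to the resolution $\kappa^{1/(2m)}$.

**Lemma 3.** *Let $\nu_n\to0$ and fix $\epsilon\in(0,1)$.*

*(a) $\mathcal F_1$ can be split into $\exp\{n\nu_n+o(n\kappa)\}$ cells within which $P_0(|f-f'|>C\epsilon)\le C\epsilon^2\kappa$.*

*(b) $\mathcal F_1$ can be split into*
$$\exp\Big\{n\nu_n+\frac{(r-r_0)s}{2m}\log(1/\nu_n)+o(n\kappa)\Big\}$$
*cells within which $\|f-f'\|\le C\epsilon\kappa^{1/2}$.*

*Proof.* Let $A=C\{\log(1/(\epsilon^2\kappa))\}^{1/2}$. A centered normal vector of dimension at most $r$ and bounded variance then has norm above $A$ with probability at most $\epsilon^2\kappa$. Note that $\log(LA)=o(\ell)$.

For (a), group candidates that have the same support, columns within $\epsilon/(LA)$ of each other, and links within $\epsilon$ on the ball of radius $A$. The count follows from (A.3) and the volume bound for nets.

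For (b), let $f=g(\mathbf B^\top X)\in\mathcal F_1$, and put $Z'=E(Z\mid\mathbf B^\top X)$. We first show that $Z'$ is close to $Z$. Rotate $Z$ so that $\operatorname{cov}(Z')$ is diagonal, with entries $\alpha_i\in[0,1]$. Let $g_{\mathbf k}$ be the coefficients of $g_0$ in the orthonormal Hermite basis for these coordinates. Conditioning on $\mathbf B^\top X$ maps the basis to orthogonal functions with squared norms $\prod_i\alpha_i^{k_i}$. Hence, for each $i$,
$$C_0\kappa\ge\|\theta_0-E(\theta_0\mid\mathbf B^\top X)\|^2=\sum_{\mathbf k}|g_{\mathbf k}|^2\Big(1-\prod_j\alpha_j^{k_j}\Big)\ge(1-\alpha_i)\sum_{\mathbf k:\,k_i\ge1}|g_{\mathbf k}|^2 .$$
The last sum is the expected conditional variance of $g_0(Z)$ given the coordinates other than the $i$th, summed over the components of $g_0$. As a function of the $i$th direction, it is continuous, and it is positive by (R). It is therefore bounded below on the unit sphere, and $1-\alpha_i\le C\kappa$.

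Return to the original coordinates and set $Z_f=\operatorname{cov}(Z')^{-1/2}Z'$. Then $\|Z_f-Z\|^2=2\sum_i(1-\alpha_i^{1/2})\le C\kappa$. Complete $Z_f$ to a standard normal basis $N_f=(Z_f,\Xi_f)$ of the span of the components of $\mathbf B^\top X$. Its dimension $r'$ is at most $r$, so $\Xi_f$ has at most $r-r_0$ components. We can write
$$f=g_0(Z_f)+\Delta_f(N_f),\qquad\|\Delta_f(N_f)\|^2\le C\kappa,$$
where $\Delta_f$ is bounded and its derivatives up to order $m$ are bounded by $CL$.

Let $h=(\epsilon\kappa^{1/2}/L)^{1/m}$. Group candidates that have the same support and the same $r'$, and for which the following hold.

- The coefficient vectors of $Z_f$ agree to within $\epsilon^2\kappa^{1/2}/(LA)$, a number at most $\epsilon h/A$.
- The coefficient vectors of $\Xi_f$ agree to within $\epsilon h/A$.
- The functions $\Delta_f$ agree to within $\epsilon\kappa^{1/2}$ on the ball of radius $A$.

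The coefficients of $Z_f$ lie within $C\kappa^{1/2}$ of $\mathbf B_0$, so the first requirement needs $(CLA/\epsilon^2)^{r_0s}=e^{o(n\kappa)}$ cells. The second needs at most $\{CA/(\epsilon h)\}^{(r-r_0)s}$ cells. The third is covered by (A.3). This gives the stated count.

For $f$ and $f'$ in one cell, it remains to show that $\|\Delta_f(N_f)-\Delta_f(N_{f'})\|\le C\epsilon\kappa^{1/2}$. The other two parts of $f-f'$ are controlled by the first and third requirements.

Convolve $\Delta_f$, at bandwidth $h$, with a smooth compactly supported kernel of order $m$. The result $\tilde\Delta$ satisfies
$$|\tilde\Delta-\Delta_f|\le CLh^m=C\epsilon\kappa^{1/2},\qquad|\nabla\tilde\Delta(x)|^2\le Ch^{-2-r'}\int_{|y-x|\le h}|\Delta_f(y)|^2dy .$$
Outside an event of probability $C\epsilon^2\kappa$, we have $|N_f|\le A$ and $|N_f-N_{f'}|\le C\epsilon h$. In that case
$$|\tilde\Delta(N_f)-\tilde\Delta(N_{f'})|^2\le C\epsilon^2h^{-r'}\int_{|y-N_f|\le Ch}|\Delta_f(y)|^2dy .$$
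Since $Ah\to0$, the normal densities at $y$ and $N_f$ are comparable in this region. By Fubini's theorem, the expectation of the right side over $\{|N_f|\le A\}$ is at most $C\epsilon^2\|\Delta_f(N_f)\|^2\le C\epsilon^2\kappa$. ∎

We apply Lemma 2 to $\{\psi_{jf}:f\in\mathcal F_1\}$ for fixed $j$. By Jensen's inequality, $\sum_wq_{\hat\theta}(q_f/q_{\hat\theta})^{\chi_j}\le1$. Hence
$$Ee^{\psi_{jf}}\le1+C\|\hat\theta-\theta_0\|\,\|f-\hat\theta\|=1+o(\kappa).$$

For $j=0$, use the cells of Lemma 3(b). Here $E(\psi_{0f}-\psi_{0f'})=E\{K(\theta_0,f')-K(\theta_0,f)\}$, so (A.1) and (A.2) give the required bounds.

For $j\ge1$, use the cells of Lemma 3(a). The difference $|\psi_{jf}-\psi_{jf'}|$ is at most $C_j|f-f'|$. It vanishes unless $f$ or $f'$ is farther than $1/j$ from $\hat\theta$, an event of probability at most $Cj^2\kappa$. Thus $E|\psi_{jf}-\psi_{jf'}|\le C_j\epsilon\kappa$, which also bounds the second moment up to a constant.

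Lemma 2 and (3) now give, uniformly over retained $f$,
$$\hat K_0(f)\le\nu_n+\frac{(r-r_0)s\log(1/\nu_n)}{2mn}+o_p(\kappa),\qquad\hat K_j(f)\le\nu_n+o_p(\kappa).\tag{A.6}$$

Let $\bar\theta$ be in the range of $g_0$. Always $R(\theta,\bar\theta)\le c_1K(\theta,\bar\theta)$. Where $\chi_j<1$, we have $|\theta-\bar\theta|<2/j$, and so $R\le(c_2+C/j)K$. Consequently,
$$R\le(c_2+C/j)K+(c_1-c_2)\chi_jK .$$
Apply this at $(f,\theta_0)$ and average. By (A.2), (A.5) and Lemma 1, replacing $\theta_0$ by $\hat\theta$ costs $o_p(\kappa)$. Then (A.6) yields
$$\hat R(f)\le(c_2+C/j)\hat K_0(f)+(c_1-c_2)\hat K_j(f)+o_p(\kappa)\le\beta_n+C\kappa/j+o_p(\kappa).$$
Some candidate is retained with probability tending to one, by Section A.1. Since $j$ is arbitrary, (5) and (A.5) complete the proof. ∎

### A.3. A lemma on hidden indices.

All objects in this section may depend on $n$. Let $Z$ and $\tilde X$ be independent functions of $X$. Suppose that $\tilde X\sim N(0,\tilde\Sigma)$ has $J\to\infty$ blocks of $M\ge1$ coordinates, and that the eigenvalues of $\tilde\Sigma$ are bounded away from zero and infinity.

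Draw a vector $u$ as follows. Independently in each block, select one coordinate uniformly and give it a value uniform on $[-2,-1]\cup[1,2]$. Set the other coordinates to zero. Let $\xi_u=u^\top\tilde X/(u^\top\tilde\Sigma u)^{1/2}$.

The laws $Q$ and $P_u$ have the same $X$-marginal. Their conditional laws of $W$ are $q(Z)$ and
$$q_u=q(Z)+a(Z,\xi_u)+b(Z)\,o_T(\xi_u),\qquad o_T(\xi)=\cos(T\xi)-e^{-T^2/2},$$
respectively. Here $a$ is even in $\xi$ and has mean zero for each $z$ when $\xi\sim N(0,1)$. The vectors $q$, $q+a$ and $q_u$ belong to $\mathcal Q$. Let $a_k(z)$ be the $k$th orthonormal Hermite coefficient of $a(z,\cdot)$. Put $H_1=J\log(eM)$ and $H_2=J\log T$.

**Lemma 4.** *Suppose that the following hold for a fixed $\epsilon\in(0,1)$.*

*(a) Either $a=0$, or $M\to\infty$, $nEK(q+a,q)\le(1-\epsilon)H_1$, and $nE|a_k(Z)|^2=o(H_1)$ for every $k$.*

*(b) Either $b=0$, or $T\to\infty$, $nEK(q_u,q)\le(1-\epsilon)(H_1+H_2)$, and $n\sup|b|^2=O(H_2)$.*

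*(c) $nE|a|\cdot\sup|b|=o(H_1)$.*

*Then the total variation distance between $E_uP_u^n$ and $Q^n$ tends to zero.*

*Proof.* Let $u'$ be an independent copy of $u$, and let $\rho$ be the correlation of $\xi_u$ and $\xi_{u'}$. We need two facts about $\rho$.

First, $1+(\cosh x-1)/M\le\exp\{Cx^2/\log(eM)\}$. To see this, use $\cosh x-1\le x^2e^{|x|}/2$ when $|x|\le\frac12\log(eM)$, and $\cosh x\le e^{|x|}$ otherwise. Also $\sum_i(\cosh v_i-1)\le\cosh|v|-1$ for every vector $v$. Multiplying over blocks gives $E\exp(v^\top u')\le\exp\{C|v|^2/\log(eM)\}$. Since $|\rho|\le C|(\tilde\Sigma u)^\top u'|/J$ and $|\tilde\Sigma u|^2\le CJ$, it follows that $P(|\rho|>x)\le2e^{-cH_1x^2}$. Therefore
$$E\exp\{o(H_1)\rho^2\}\to1.\tag{A.7}$$

Second, there is $t_0\in(0,1/2]$, depending on $\epsilon$, such that
$$P(1-\rho^2\le t^2)\le(C/t)\,2^J(C_\epsilon t/M)^{(1-\epsilon/4)J},\qquad0<t\le t_0.\tag{A.8}$$
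Indeed, this event implies $|u'-xu|^2\le Ct^2J$ for some $x$ in a fixed grid of $C/t$ points. On at least $(1-\epsilon/4)J$ blocks, the difference then has norm at most $C_\epsilon t<1$. In each such block, $u'$ selects the same coordinate as $u$, and its value lies in a given interval of length $2C_\epsilon t$. This has probability at most $C_\epsilon t/M$. A union bound over the grid and the sets of blocks gives (A.8).

Let $\Lambda_u=dP_u^n/dQ^n$, and let $\Lambda_u^a$ be the same ratio with $b$ set to zero. Let $\mathcal E_u$ be the event on which
$$\log\Lambda_u^a\le(1-\epsilon/2)H_1\quad\text{and, if }b\ne0,\quad\log\Lambda_u\le(1-\epsilon/2)(H_1+H_2).$$
Under $P_u^n$, the first logarithm has mean at most $\{1-\epsilon+o(1)\}H_1$, by (a) and (c), and variance $O(H_1)$. The second has mean at most $(1-\epsilon)(H_1+H_2)$ and variance $O(H_1+H_2)$. Hence $P_u^n(\mathcal E_u)\to1$, uniformly in $u$.

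Put $S(u,u')=E_Q(\Lambda_u1_{\mathcal E_u}\Lambda_{u'}1_{\mathcal E_{u'}})$. It suffices to prove $ES(u,u')\le1+o(1)$. The truncated mixture ratio then converges to one in $L^2(Q^n)$, and the discarded part converges to zero in $L^1(Q^n)$. We distinguish three ranges of $\rho$.

*Distant pairs: $1-\rho^2>t_0^2$.* For standard normals with correlation $\rho$, the $k$th orthonormal Hermite polynomials have covariance $\rho^k$, and polynomials of different degrees are orthogonal. Only even degrees occur here, and
$$E\{o_T(\xi_u)o_T(\xi_{u'})\}=e^{-T^2}\{\cosh(T^2\rho)-1\}.$$
Dropping the indicators therefore gives
$$\log S\le Cn\sum_{k\ge2}E|a_k(Z)|^2|\rho|^k+Cn\sup|b|^2e^{-T^2}\{\cosh(T^2\rho)-1\}.\tag{A.9}$$
We have $n\sum_kE|a_k|^2=nE|a|^2=O(H_1)$, each fixed term is $o(H_1)$, and $|\rho|$ is bounded away from one. The first term of (A.9) is thus $o(H_1)\rho^2$. The second is at most $CJ(\log T)T^4e^{-cT^2}\rho^2=o(H_1)\rho^2$. By (A.7), distant pairs contribute at most $1+o(1)$.

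If $b=0$, all remaining pairs have $S\le e^{(1-\epsilon/2)H_1}$. Unless also $a=0$, we have $M\to\infty$, and (A.8) with $t=t_0$ shows that they contribute $o(1)$. Assume from now on that $b\ne0$, and set $t_1=(\log T)/T$.

*Intermediate pairs: $t_1^2<1-\rho^2\le t_0^2$.* The covariance of the two oscillations is at most $e^{-(\log T)^2/2}$, so the second term of (A.9) is $o(J)$. If $a=0$, then $\log S\le o(H_1)\rho^2$, and these pairs can be counted with the distant ones.

If $a\ne0$, use the first truncation to obtain
$$S\le e^{(1-\epsilon/2)H_1}E_{P_u}(\Lambda_{u'}/\Lambda_{u'}^a).$$
Write $a,a'$ and $o,o'$ for the values of $a$ and $o_T$ at $\xi_u,\xi_{u'}$. Because the entries of $b$ sum to zero, the last expectation equals $(1+x_n)^n$, where
$$x_n=E\sum_w\frac{(a-a'+bo)\,bo'}{q+a'}=E\sum_w\frac{b^2oo'}q+O(E|a|\cdot\sup|b|)=o(H_1/n).$$
By (A.8) with $t=t_0$, these pairs contribute $o(1)$.

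*Close pairs: $1-\rho^2\le t_1^2$.* The second truncation gives $S\le e^{(1-\epsilon/2)(H_1+H_2)}$. By (A.8), these pairs have probability at most $e^{-\{1-\epsilon/4-o(1)\}(H_1+H_2)}$. They also contribute $o(1)$. ∎

To apply the lemma at $P_0$, choose a set $S_0$ of $s_0$ coordinates that contains the nonzero rows of $\mathbf B_0$. Let $J=s-s_0$ and $M=\lfloor(p-s_0)/J\rfloor\asymp p/s$. Let $\tilde X$ consist of the residuals of $JM$ other coordinates after regression on $X_{S_0}$. It is independent of $X_{S_0}$, and its covariance matrix inherits the eigenvalue bounds of $\Sigma$. Each $\xi_u$ is a linear form in the $s$ covariates in $S_0\cup\operatorname{supp}(u)$, with coefficient norm at most $\lambda^{-1/2}$. Moreover, $H_1=n\nu_n+o(n\kappa)$ and $H_1\asymp n\nu_n$.

### A.4. Proofs of Theorem 2(ii) and Corollary 1.

We first perturb $P_0$ in the least favorable direction, and then add hidden indices. Let $Q$ have density
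$$1+t\{\varphi(\theta_0,W)-\tau^0\}/(\sigma\sqrt n)$$
with respect to $P_0$. This density is a function of $(Z,W)$, so $\tilde X$ keeps its law and its independence of $X_{S_0}$. Under $Q$, the law of $W$ given $X$ is $q(Z)=q_0(Z)+O(n^{-1/2})$, and $q$ has bounded derivatives up to order $m$. By (1),
$$\tau(Q)=\tau^0+t\sigma n^{-1/2}+O(n^{-1}).\tag{A.10}$$

Fix a small $\epsilon'>0$. Choose $z^*$ and an interior point $\theta^*$ with $R>(c_1-\epsilon')K$ at $\{\theta^*,g_0(z^*)\}$. Let $a_*(z)$ be $q_{\theta^*}-q_0(z^*)$ times a smooth cutoff that is supported in a small ball about $z^*$ and equals one on nearly all of it. No cutoff is needed if $r_0=0$. By continuity and convexity, we can arrange that $q_0+a_*$ stays in a compact subset of the relative interior of $\mathcal Q$, and that
$$k_*:=EK(q_0+a_*,q_0)>0,\qquad ER(q_0+a_*,q_0)\ge(c_1-\epsilon')k_* .$$

Let $K_2$ and $R_2$ be the quadratic terms of $K(q_0+\cdot\,,q_0)$ and $R(q_0+\cdot\,,q_0)$. The same construction gives a smooth compactly supported $b_*(z)$, with entries summing to zero, such that $EK_2(b_*)=1$ and $ER_2(b_*)\ge c_2-\epsilon'$.

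By passing to subsequences, we may assume that $M$ is bounded or tends to infinity. In the first case $\nu_n=o(\kappa)$, and we set $a=0$ and $w_n=0$. In the second case, set
$$w_n=(1-2\epsilon')H_1/(nk_*),\qquad a(z,\xi)=a_*(z)\{\varsigma(\xi)-w_n\}.$$
Here $\varsigma$ is a rescaled smooth step in $|\xi|$. It equals zero for $|\xi|\le y_n$ and one for $|\xi|\ge y_n+1/\omega$, where $\omega=\log(1/\nu_n)$. The location $y_n$ is chosen so that $E\varsigma(\xi)=w_n$.

Since $w_n\asymp\nu_n$, we have $y_n\to\infty$ and $y_n=O(\omega^{1/2})$. The normal hazard rate at $y\ge0$ is at most $1+y$, so $P(0<\varsigma<1)=o(w_n)$. Also $E|a|=O(w_n)$. Hölder's inequality with exponents $4/3$ and $4$ gives $E|a_k|^2\le C_kw_n^{3/2}=o(H_1/n)$.

Take $T=\kappa^{-1/(2m)}$ and $b=\{2(1-2\epsilon')H_2/n\}^{1/2}b_*$. Then
$$H_2=\frac{s\log(1/\nu_n)}{2m}+o(n\kappa),\qquad\sup|b|\le C\kappa^{1/2}.$$

We now draw $r-r_0$ indices. Let $\xi_1=\xi_u$. Given $\xi_1,\dots,\xi_{j-1}$, consider the linear forms in $\tilde X_{\operatorname{supp}(u)}$ that are uncorrelated with them. Choose an orthonormal basis of this space by Gram–Schmidt. Draw $\xi_j$ from it as in Section A.3, using $J-j+1$ blocks of size one. Put
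$$q^{(j)}=q(Z)+a(Z,\xi_1)+b(Z)\sum_{i\le j}o_T(\xi_i).$$
Let $P$ have the $X$-marginal of $Q$ and the conditional law $q^{(r-r_0)}$.

For large $n$, every such $P$ belongs to $\mathcal P_n$. Indeed, $q^{(j)}$ takes values in $\mathcal Q$. Because $\sup|b|\,T^m=O(1)$, the derivatives of the link up to order $m$ are $O(\omega^m)=o(L)$, also after rescaling the indices. There are $r$ indices on $s$ covariates. The expectation in (A1) is at most $\sqrt2+o(1)$.

For $F\in\{K,R\}$, with quadratic term $F_2$, we claim that
$$EF(q^{(j)},q)=w_nEF(q_0+a_*,q_0)+j(1-2\epsilon')(H_2/n)EF_2(b_*)+o(\kappa).\tag{A.11}$$
On $\{\varsigma=1\}$, the integrand is $F(q_0+a_*,q_0)+o(1)$. The set $\{0<\varsigma<1\}$ contributes $o(\kappa)$. On the remaining set, whose probability tends to one, the increment is $b\sum_io_T(\xi_i)+O(\kappa)$, and Taylor expansion applies. The oscillations are independent and centered, with variances tending to $1/2$. This proves (A.11).

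For $j\ge2$, the vector $q^{(j-1)}$ converges to $q_0$ in probability, so the same expansion gives
$$nEK(q^{(j)},q^{(j-1)})=\{1-2\epsilon'+o(1)\}H_2 .$$
Apply Lemma 4 with $a=0$ and with $(Z,\xi_1,\dots,\xi_{j-1})$ in the role of $Z$. Averaging over $\xi_j$ removes the $j$th oscillation at a cost of $o(1)$ in total variation. The cost does not depend on the earlier directions, since the joint law of the variables entering the likelihood ratio does not.

We remove the oscillations in the order $j=r-r_0,\dots,2$, and then apply Lemma 4 to $q^{(1)}$. If $a\ne0$, then $nEK(q+a,q)=\{1-2\epsilon'+o(1)\}H_1$, so (a) holds. Condition (b) follows from (A.11), since $H_1+H_2\asymp n\kappa$. Condition (c) holds because $\sup|b|\to0$. Thus the mixture of the laws $P^n$ is within $o(1)$ of $Q^n$.

The pair $(Z,W)$ has the same law under $P$ and $Q$. By (1), (A.10) and (A.11),
$$\tau(P)=\tau(Q)+ER(q^{(r-r_0)},q)\ge\tau^0+t\sigma n^{-1/2}+\beta_n-C\epsilon'\kappa$$
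for large $n$. If $\epsilon'$ is small enough, the event in Theorem 2(ii) implies $U_n<\tau(P)$ for every $P$ in the mixture. By honesty, its probability under the mixture, and hence under $Q^n$, is at most $\alpha+o(1)$.

The log likelihood ratio of $Q^n$ to $P_0^n$ converges under $P_0$ to $N(-t^2/2,t^2)$. By the Neyman–Pearson lemma, the event has $P_0^n$-probability at most $\Phi(t-z_\alpha)+o(1)$. This proves Theorem 2(ii). ∎

For Corollary 1, note that $\ell\le C\log(p\vee n)$ always, and that $\ell\asymp\log(p\vee n)$ along any subsequence with $\kappa=O(n^{-1/2})$. The two conditions are therefore equivalent to $\kappa=O(n^{-1/2})$ and $\kappa=o(n^{-1/2})$. By (A.1) and Lemma 1, the maximum in (5) is $O_p(\kappa)$ in absolute value, so (A.5) gives sufficiency. Theorem 2(ii) with $t=0$ gives $P_0(U_n\le\tau^0+\beta_n/2)\le\alpha+o(1)$. Since $\beta_n\asymp\kappa$, necessity follows. ∎

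### A.5. Proof of Theorem 3.

Let $\mathcal M$ be the set of laws of pairs $(\theta,\bar\theta)\in\Theta^2$ such that
$$\bar\theta\text{ has the law of }g_0(Z),\qquad E(q_\theta\mid\bar\theta)=q_{\bar\theta},\qquad EK(\theta,\bar\theta)\le\nu.\tag{A.12}$$
A law admitted in (2) gives such a pair, namely the conditional parameters given $(Z,V)$ and given $Z$. Conversely, given such a pair, draw $V=\theta$ from its conditional law given $\bar\theta=g_0(Z)$, and then draw $W$ from $q_V$. By (1),
$$\tau^+(\nu)=\tau^0+\sup_{\Gamma\in\mathcal M}\int R\,d\Gamma .$$

*Upper bound.* For retained $f$, let $\Gamma_f$ be the empirical law of $\{f(X_i),\theta_0(X_i)\}$. We check that it satisfies (A.12) asymptotically, uniformly in $f$. The marginal constraint follows from the law of large numbers. Here $s=o(n)$, so (A.4), (A.5) and Lemma 1 give $\int K\,d\Gamma_f\le\nu+o_p(1)$.

For the remaining constraint, let $v:\Theta\to\mathbb R^4$ be Lipschitz. Condition (4) gives $\mathbb P_n\{v(\hat\theta)^\top(\mathbf e_W-q_f)\}=O(\delta^{1/2})$. By (A.5), we may replace $\hat\theta$ by $\theta_0$ at a cost of $o_p(1)$. Also $\mathbb P_n\{v(\theta_0)^\top(\mathbf e_W-q_{\theta_0})\}=o_p(1)$. Hence
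$$\int v(\bar\theta)^\top(q_\theta-q_{\bar\theta})\,d\Gamma_f=o_p(1).$$

Fix $\epsilon>0$. The laws with $\tau^0+\int R\,d\Gamma\ge\tau^+(\nu)+\epsilon$ form a weakly compact set disjoint from $\mathcal M$. Each of them strictly violates one of the weakly continuous constraints just checked, with the marginal constraint also expressed through Lipschitz test functions. By compactness, finitely many constraints, with a fixed positive tolerance, exclude the whole set. With probability tending to one, no $\Gamma_f$ belongs to it. Together with (A.5) and Lemma 1, this gives $\hat U_n\le\tau^+(\nu)+o_p(1)$.

*Lower bound.* Fix a small $\epsilon'>0$, and choose a law in $\mathcal M$ whose value is within $\epsilon'$ of the supremum. Represent it as $q_\theta=q_0(Z)+a^0(Z,V)$, where $V$ is uniform on $[0,1]$ and independent of $Z$. We may take $q_0+a^0\in\mathcal Q$ and $\int_0^1a^0(z,v)\,dv=0$ for all $z$. Extend $a^0$ to an even function of $v$ with period two.

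Convolve $a^0$ in $(z,v)$ with a smooth compactly supported product density that is even in $v$. The result $a^1$ is even, periodic and centered in $v$, and has bounded derivatives. Let $\tilde q_0$ be the corresponding convolution of $q_0$. By convexity, $\tilde q_0+a^1\in\mathcal Q$. As the bandwidth decreases, $\tilde q_0\to q_0$ uniformly and $a^1\to a^0$ in $L^2$. Since $q_0$ stays away from the relative boundary of $\mathcal Q$, a small fixed bandwidth gives
$$q_0+(1-\epsilon')a^1=(1-\epsilon')(\tilde q_0+a^1)+\epsilon'\Big\{q_0+\frac{1-\epsilon'}{\epsilon'}(q_0-\tilde q_0)\Big\}\in\mathcal Q .$$
By convexity and continuity of $K$, we may also assume that $EK\{q_0+(1-\epsilon')a^1,q_0\}\le(1-\epsilon'/2)\nu$, and that the associated ATE is at least $\tau^+(\nu)-C\epsilon'$.

Choose integers $N\to\infty$ with $N^m=o(L)$, and set
$$a(z,\xi)=(1-\epsilon')\,a^1[z,N\{2\Phi(\xi)-1\}].$$
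This function is even in $\xi$. Its second argument is uniform modulo two, so $a$ is centered, and neither the divergence nor the ATE depends on $N$. The Riemann–Lebesgue lemma for periodic functions gives $a_k(z)\to0$ for each $k$ and $z$. Dominated convergence then gives $E|a_k(Z)|^2\to0$.

Since $M\to\infty$ and $H_1/n\to\nu$, Lemma 4 applies with $Q=P_0$ and $b=0$. The links of the laws $P_u$ have derivatives of size $O(N^m)$, so $P_u\in\mathcal P_n$ for large $n$. Moreover, $\tau(P_u)\ge\tau^+(\nu)-C\epsilon'$. Taking $C\epsilon'<\epsilon$ and using honesty proves part (ii).

Finally, changing $\alpha$ changes $\hat U_n$ by only $O(n^{-1/2})$. Theorem 1 and part (ii), applied with arbitrarily small $\alpha$, give $\hat U_n\ge\tau^+(\nu)-o_p(1)$. With the upper bound, this proves part (i). ∎
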